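# Optimal Residual Rates for Inverse Strongly Accretive Mappings of Order $q$ in $\ell_p$, $1<q\le p\le 2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $1<q\le p\le2$ and $\kappa=q(p-1)/(p(q-1))$. We determine the smallest worst-case residual attainable with $n$ evaluations for two unconstrained problems in real $\ell_p$, given a bound on the norm of a solution. Its order is $n^{-\kappa}$ for a zero of an inverse strongly accretive mapping of order $q$. It is $n^{-\kappa/q}$ for a zero which is also a fixed point of a strictly pseudocontractive mapping of the same order. The lower bounds apply to all deterministic and randomized methods. The upper bounds hold in every $p$-uniformly smooth space, and they extend to variational inequalities on sunny nonexpansive retracts with at most a logarithmic factor more evaluations. Consequently, the iteration of Zegeye and Shahzad, with suitable parameters, has optimal order for both problems in $\ell_q$, while the rate $1/n$ for zeros can be beaten whenever $q<p$. For $p<2$, affine mappings with known diagonal are polynomially easier than nonlinear ones.

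## 1. Introduction

Throughout, $E$ is a smooth real Banach space and $E^*$ is its dual. For $q>1$, the duality mapping $j_q:E\to E^*$ is determined by

$$\langle x,j_q(x)\rangle=\|x\|^q,\qquad \|j_q(x)\|=\|x\|^{q-1}.\tag{1}$$

We write $j=j_2$, so that $j_q(x)=\|x\|^{q-2}j(x)$ for $x\ne0$.

Let $C\subseteq E$ be nonempty, closed, and convex. In the terminology of [1], a mapping $A:C\to E$ is *$\eta$-inverse strongly accretive of order $q$*, where $\eta>0$, if

$$\langle Ax-Ay,j_q(x-y)\rangle\ge\eta\|Ax-Ay\|^q,\qquad x,y\in C.\tag{2}$$

A mapping $T$ is *$\lambda$-strictly pseudocontractive of order $q$* if $I-T$ satisfies (2) with $\eta=\lambda$. Its fixed point set is written $F(T)$. By $VI(C,A)$ we mean the set of $x^*\in C$ for which

$$\langle Ax^*,j(v-x^*)\rangle\ge0,\qquad v\in C.\tag{3}$$

When $C=E$, this is the set of zeros of $A$.

In 2006, Aoyama et al. [2] obtained a weak convergence theorem for (3) with $q=2$. In 2013, Zegeye and Shahzad [3] allowed a general order $q$, added strictly pseudocontractive self-mappings $T_1,\dots,T_N$ of $C$, and studied the process

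$$\begin{aligned}z_n&=c_nx_n+(1-c_n)Sx_n,\\ x_{n+1}&=Q_C\big[(1-\alpha_n)\big(\beta_nx_n+(1-\beta_n)Q_C(z_n-\gamma Az_n)\big)\big].\end{aligned}\tag{4}$$

Here $Q_C$ is a sunny nonexpansive retraction onto $C$, and $S=(1-\theta)I+\theta T$ for a convex combination $T$ of the $T_i$. Under conditions on the parameters, they showed that (4) converges strongly to a point of $VI(C,A)\cap\bigcap_iF(T_i)$ if this set is nonempty. Their space is uniformly convex and $q$-uniformly smooth, and has a weakly sequentially continuous duality mapping. The basic non-Hilbert example is $\ell_q$ with $j_q$, where $1<q<2$. No rate is given in [3].

Rates are well understood for nonexpansive mappings. In 2017, Sabach and Shtern [4] obtained a residual of order $1/n$ for an anchored iteration, by an argument valid in any norm. In Hilbert spaces, Diakonikolas [5] gave a nearly matching lower bound, and Park and Ryu [6] found the exact one. Contreras and Cominetti [7] showed that $1/n$ is optimal for Mann-type iterations in general normed spaces. Recently, Jang and Ryu [8] extended the Hilbert space lower bound to deterministic methods which use derivatives. Diakonikolas et al. [9] proved high-accuracy lower bounds for mappings which are nonexpansive in a finite-dimensional $\ell_p$ norm.

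These lower bounds do not settle the case $q<2$ of (2), which is a much more restrictive condition. The usual hard example is $A=I-\text{(shift)}$. Test (2) for this mapping in $\ell_p$ with $x-y=\sum_{i=1}^k(1+(-1)^it)e_i$, divide by $\|x-y\|^q$, and let $k\to\infty$. For small $t$, the left side is $O(t^2)$ and the right side has order $\eta t^q$. Thus no $\eta>0$ is admissible. We are led to ask the following.

**Question.** How small a residual can any method guarantee after $n$ evaluations of mappings of order $q$? In particular, can (4) be accelerated?

The purpose of this paper is to answer this question for $C=E=\ell_p$, where $1<q\le p\le2$, when $\eta$, $\lambda$, and a bound on the norm of a solution are given. Put

$$\kappa=\frac{q(p-1)}{p(q-1)}.\tag{5}$$

Then $\kappa=1$ if $q=p$, and $\kappa>1$ if $q<p$. We prove that the optimal order of $\|Ax\|$ is $n^{-\kappa}$. If $A$ and $I-T$ have a common zero, the optimal order of $\|Ax\|+\|x-Tx\|$ is $n^{-\kappa/q}$. The upper bounds hold in all $p$-uniformly smooth spaces. They also cover (3) on sunny nonexpansive retracts, with an extra logarithm when $q<p$.

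The main step is a nonlinear replacement for the shift, built from the scalar inequality of Lemma 3. Nonlinearity matters here: for $p<2$, Theorem 13 gives a better exponent for affine mappings with known diagonal.

Revealing one coordinate per evaluation is a classical device of Nemirovsky and Yudin [10], and thresholds which hide small coordinates are used in [8, 11]. Our upper bound combines iterative regularization (see Bruck [12]) with a bisection for the step size, in the spirit of Monteiro and Svaiter [13].

## 2. Preliminaries

From now on, $1<q\le p\le2$. The space $E$ is *$p$-uniformly smooth* if its modulus of smoothness is at most a constant multiple of $t^p$. Such a space is also $q$-uniformly smooth.

The space $\ell_p$ is $p$-uniformly smooth. We write its elements as $x=(x(0),x(1),\dots)$. In this space $j_p(x)(i)=\varphi(x(i))$, where $\varphi(t)=|t|^{p-1}\operatorname{sgn}t$. We put $t_+=\max\{t,0\}$.

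Let $\mathcal A_q(C)$ be the class of mappings satisfying (2) with $\eta=1$. It is convex, and its members are $1$-Lipschitz. This normalization loses nothing, because $A$ satisfies (2) exactly when $\eta^{1/(q-1)}A\in\mathcal A_q(C)$.

A *method with $n$ evaluations* selects points $y_1,\dots,y_{n+1}$ and returns $y_{n+1}$. Each $y_k$ is an arbitrary measurable function of a random seed and of the values $Ay_i$, $Ty_i$ for $i<k$. The points need not be bounded or lie in the span of earlier answers.

We need two known results.

**Lemma 1** (see [14]). *If $E$ is $p$-uniformly smooth, then there is $K_p\ge1$ such that*

$$\|x+y\|^p\le\|x\|^p+p\langle y,j_p(x)\rangle+K_p\|y\|^p,\qquad x,y\in E.\tag{6}$$

**Lemma 2** (see [15]). *A retraction $Q_C$ of a smooth space $E$ onto $C$ is sunny and nonexpansive if and only if $\langle z-Q_Cz,j(v-Q_Cz)\rangle\le0$ for all $z\in E$ and $v\in C$.*

For $x\in C$, define a cone and a residual by

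$$\begin{aligned}N_C(x)&=\{\nu\in E:\langle\nu,j(v-x)\rangle\le0\text{ for all }v\in C\},\\ \operatorname{res}_A(x)&=\inf\{\|Ax+\nu\|:\nu\in N_C(x)\}.\end{aligned}$$

Then $z-Q_Cz\in N_C(Q_Cz)$, and (3) says that $-Ax^*\in N_C(x^*)$. Moreover,

$$\langle\nu-\nu',j(x-x')\rangle\ge0,\qquad\nu\in N_C(x),\ \nu'\in N_C(x').\tag{7}$$

If $\operatorname{res}_A(x)\le\varepsilon$, then $\langle Ax,j(v-x)\rangle\ge-\varepsilon\|v-x\|$ on $C$. If $C=E$, then $N_C(x)=\{0\}$ and $\operatorname{res}_A(x)=\|Ax\|$.

We turn to the construction behind the lower bound. Let $\sigma=\sigma(s)=1+s^{p-1}$ for $0\le s\le1$. For $r\ge0$ and $t\in\mathbb R$, set

$$G(r,t)=\int_0^1\min\{r,\sigma t\}\,ds,\qquad\Phi(r,t)=\int_0^1\sigma^{p-1}(r-\sigma t)_+\,ds.\tag{8}$$

Since $1\le\sigma\le2$, we have

$$0\le r-G(r,t)\le\Phi(r,t),\qquad G(r,t)\le2t_+,\qquad\Phi(r,t)=0\ \text{ if }t\ge r.\tag{9}$$

**Lemma 3.** *There is $a=a(p)\in(0,1]$ with the following property. Let $r,r'\ge0$ and $t,t'\in\mathbb R$. Put $u=r-r'$, $h=t-t'$, $g=G(r,t)-G(r',t')$, and $f=\Phi(r,t)-\Phi(r',t')$. Then*

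$$|g|^p+a|f|^p+pf\varphi(h)\le|u|^p.\tag{10}$$

*In addition, for all real $u$ and $h$,*

$$a|h-u|^p\le|u|^p+p(h-u)\varphi(h).\tag{11}$$

*Proof.* We may suppose that $(u,h)\ne(0,0)$. Put $D(u,v)=|u|^p-|v|^p-p\varphi(v)(u-v)$. Taylor's formula with integral remainder gives

$$D(u,v)\ge\tfrac12p(p-1)Z^{p-2}(u-v)^2\quad\text{if }Z>0\text{ and }|u|,|v|\le Z.\tag{12}$$

For $0\le\omega\le1$, let

$$g_\omega=(1-\omega)u+\int_0^\omega\sigma h\,ds,\qquad f_\omega=\int_0^\omega\sigma^{p-1}(u-\sigma h)\,ds.$$

Let $(\bar r,\bar t)$ lie on the segment joining $(r',t')$ to $(r,t)$. Since $\bar r\ge0$, the set $\{s:\bar r>\sigma(s)\bar t\}$ is an initial subinterval of $[0,1]$, possibly empty. Integrate the derivatives of the integrands in (8) along the segment and apply Fubini's theorem. This represents $(g,f)$ as an average of pairs $(g_\omega,f_\omega)$, with $\omega$ the length of that subinterval. The left side of (10) is convex in $(g,f)$, so it suffices to treat one such pair. The case $\omega=0$ is immediate.

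Let $\omega>0$. By Jensen's inequality, $|g_\omega|^p\le(1-\omega)|u|^p+\int_0^\omega|\sigma h|^p\,ds$. As $\sigma^{p-1}\varphi(h)=\varphi(\sigma h)$, it follows that

$$|u|^p-|g_\omega|^p-pf_\omega\varphi(h)\ge\int_0^\omega D(u,\sigma h)\,ds.\tag{13}$$

Put $\Sigma=\int_0^\omega|u-\sigma h|\,ds$ and $b=(1-2^{1-p})/p\in(0,1)$. Pairing $s$ with $s+\omega/2$, we get

$$\Sigma\ge|h|\int_0^{\omega/2}\big(\sigma(s+\omega/2)-\sigma(s)\big)\,ds=b\,\omega^p|h|.$$

Also $|u|\le\Sigma/\omega+2|h|$. Hence $Z:=|u|+2|h|\le5\Sigma/(b\omega^p)$. By (12) and the Cauchy–Schwarz inequality,

$$\int_0^\omega D(u,\sigma h)\,ds\ge\frac{p(p-1)}2Z^{p-2}\frac{\Sigma^2}{\omega}\ge\frac{p(p-1)}2\Big(\frac b5\Big)^{2-p}\omega^{-(p-1)^2}\Sigma^p.$$

Since $\omega\le1$ and $|f_\omega|\le2\Sigma$, this and (13) prove (10).

The right side of (11) equals $D(u,h)+|h|^p$. This function is continuous, positively homogeneous of degree $p$, and positive away from the origin. Thus (11) holds after decreasing $a$. □

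Fix an integer $m\ge1$ and put $\mu=1/(4m)$. Starting from $r_0^*=1$, choose $t_i\in[0,1]$ and $r_i^*\in[0,1]$, for $1\le i\le m$, so that

$$\mu t_i=\Phi(r_{i-1}^*,t_i),\qquad r_i^*=\big(G(r_{i-1}^*,t_i)-\mu\big)_+.\tag{14}$$

This is possible by (9) and the intermediate value theorem. Again by (9), $r_i^*\ge r_{i-1}^*-2\mu$, so $r_m^*\ge1/2$.

Let $\pi=(\pi_1,\dots,\pi_k)$ be a list of distinct positive integers, where $1\le k\le m$. We write $\pi|i=(\pi_1,\dots,\pi_i)$. For $x\in\ell_p$, define numbers $r_i(x)\in[0,1]$ by

$$r_0(x)=1,\qquad r_i(x)=\big(G(r_{i-1}(x),x(\pi_i))-\mu\big)_+,$$

and set

$$(U^\pi x)(l)=\mu x(l)+\begin{cases}-\Phi(r_{i-1}(x),x(l)),&l=\pi_i,\\ x(0)-r_k(x),&l=0,\\ -\Phi(0,x(l)),&\text{otherwise}.\end{cases}\tag{15}$$

Define $V^\pi$ in the same way, with the constant $r_m^*$ in place of $r_k(x)$ in coordinate $0$. Both mappings take values in $\ell_p$, because $0\le\Phi(0,t)\le4|t|$.

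**Lemma 4.** *Let $\pi$ have length $m$, and put $\chi=(a/8)^{1/(q-1)}\mu^{\kappa-1}$. Then the following hold.*

(i) *The mappings $\chi U^\pi$ and $\chi V^\pi$ belong to $\mathcal A_q(\ell_p)$.*

(ii) *The mappings $U^\pi$ and $V^\pi$ have a common zero of norm at most $2m^{1/p}$.*

(iii) *If $x(\pi_k)<\mu/2$, then $U^\pi x=U^{\pi|k}x$ and $V^\pi x=V^{\pi|k}x$.*

(iv) *If $x(\pi_m)<\mu/2$, then $\|U^\pi x\|\ge\frac12m^{1/p-1}$ and $\|U^\pi x-V^\pi x\|\ge\frac12$.*

*Proof.* (i) Let $h=x-y\ne0$, $d=U^\pi x-U^\pi y-\mu h$, and $u_i=r_i(x)-r_i(y)$. The function $t\mapsto(t-\mu)_+$ is $1$-Lipschitz, so Lemma 3 gives

$$\begin{aligned}|u_i|^p+a|d(\pi_i)|^p&\le|u_{i-1}|^p+p\,d(\pi_i)\varphi(h(\pi_i)),\\ a|d(0)|^p&\le|u_m|^p+p\,d(0)\varphi(h(0)),\\ a|d(l)|^p&\le p\,d(l)\varphi(h(l))\quad\text{for all other }l.\end{aligned}$$

Since $u_0=0$, summation yields

$$a\|d\|^p\le p\langle d,j_p(h)\rangle.\tag{16}$$

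The same argument applies to $V^\pi$, using (11) with $u=0$.

Put $w=\|d\|/\|h\|$. As $\mu\le1$, we have $\|d+\mu h\|\le2(w^p+\mu)^{1/p}\|h\|$. Hence (16) implies that

$$\langle d+\mu h,j_q(h)\rangle\ge\frac a2(w^p+\mu)\|h\|^q\ge\frac a8\mu^{1-q/p}\|d+\mu h\|^q.$$

Since $(1-q/p)/(q-1)=\kappa-1$, assertion (i) follows.

(ii) Put $x(\pi_i)=t_i$ and $x(0)=r_m^*/(1+\mu)$, and let the other coordinates vanish. By (14), this is a common zero. Its norm is at most $(m+1)^{1/p}$.

(iii) By (9), $r_k(x)=0$, and then $r_i(x)=0$ for all $i\ge k$. Thus formula (15) gives the same result for $\pi$ and $\pi|k$, and so does the formula for $V^\pi$.

(iv) Here $r_m(x)=0$, so $\|U^\pi x-V^\pi x\|=r_m^*\ge1/2$. Write $\Phi_i=\Phi(r_{i-1}(x),x(\pi_i))$. From (9),

$$1=\sum_{i=1}^m\big(r_{i-1}(x)-r_i(x)\big)\le\sum_{i=1}^m\Phi_i+m\mu.$$

If $\Phi_i>0$, then $x(\pi_i)<1$. Therefore $|(U^\pi x)(\pi_i)|\ge\Phi_i-\mu$ for every $i$, and

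$$\sum_{i=1}^m|(U^\pi x)(\pi_i)|\ge1-2m\mu=\tfrac12.$$

Hölder's inequality gives the first estimate in (iv). □

The next lemma is used only for affine mappings. Its hypothesis is the accretive form of the $\delta$-monotonicity studied by Kovalev [16]. The norm bound is related to the positivity of the numerical index of real $L_p$ for $p\ne2$, proved by Martín et al. [17].

**Lemma 5.** *Let $1<p<2$ and $0<\delta\le1$. Let $H$ be a bounded linear operator on $\ell_p$ whose diagonal entries $w_i$ have a positive infimum, and suppose that*

$$\langle Hh,j_p(h)\rangle\ge\delta\|Hh\|\,\|h\|^{p-1},\qquad h\in\ell_p.\tag{17}$$

*Put $W=\operatorname{diag}(w_i)$, $P=W^{-1}H$, and $\|x\|_w^p=\sum_iw_i|x(i)|^p$. Then, for a constant $\Lambda$ depending only on $p$,*

$$\|P\|_w\le\Lambda,\qquad\|e^{-tP}\|_w\le e^{-\delta^2t/16}\quad(t\ge0).$$

*Proof.* Let $h$ be a bounded random vector with fixed finite support and independent coordinates. Separating the diagonal terms gives

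$$\mathbb E\langle Hh,j_p(h)\rangle=\langle(H-W)\mathbb Eh,\mathbb Ej_p(h)\rangle+\mathbb E\|h\|_w^p.\tag{18}$$

We apply this identity with finitely supported vectors $x,y$ and extend the resulting inequalities by density.

Since $p\ne2$, no distribution on $\{-1,2\}$ gives mean zero to both $t$ and $\varphi(t)$. By rescaling, we obtain two-valued random variables $X,Y$ with

$$\mathbb EX=\mathbb E\varphi(Y)=1,\qquad\mathbb E\varphi(X)=\mathbb EY=0.$$

Independently for each $i$, let $h(i)$ be distributed as $x(i)X$ or as $y(i)Y$, each with probability $1/2$. Then $\mathbb Eh=x/2$ and $\mathbb Ej_p(h)=j_p(y)/2$. The left side of (18) is nonnegative. Hence, for $\|x\|_w=\|y\|_w=1$,

$$-\langle(P-I)x,Wj_p(y)\rangle\le2\big(\mathbb E|X|^p+\mathbb E|Y|^p\big).$$

The supremum of the left side over such $y$ is $\|(P-I)x\|_w$. This proves the first bound.

Next let $h(i)=(1+s\epsilon_i)x(i)$, where $s=\delta/4$ and the $\epsilon_i$ are independent uniform signs. Put $\alpha=\mathbb E(1+s\epsilon_0)^{p-1}$ and $\beta=\mathbb E(1+s\epsilon_0)^p$. Then $\alpha\le1$ and

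$$\beta-\alpha=\tfrac s2\big((1+s)^{p-1}-(1-s)^{p-1}\big)\le s^2.$$

By (18),

$$\mathbb E\langle Hh,j_p(h)\rangle\le\langle Hx,j_p(x)\rangle+s^2\|x\|_w^p.$$

On the other hand, $\|h\|^{p-1}\ge\frac12\|x\|^{p-1}$, so (17) and Hölder's inequality give

$$\mathbb E\langle Hh,j_p(h)\rangle\ge\frac\delta2\,\mathbb E\sum_i(Hh)(i)\,\epsilon_i\varphi(x(i))=\frac{\delta s}2\|x\|_w^p.$$

Thus $\langle Hx,j_p(x)\rangle\ge(\delta^2/16)\|x\|_w^p$. For $x_t=e^{-tP}x$, the derivative of $\|x_t\|_w^p$ is $-p\langle Hx_t,j_p(x_t)\rangle$, and the second bound follows. □

## 3. Main Results

We begin with the lower bound. Recall that $\kappa$ is given by (5).

**Theorem 6.** *Let $1<q\le p\le2$. There is $c=c(p,q)>0$ with the following property. Let $n\ge1$, $R>0$, and $0<\varepsilon<1$, and fix a method with $n$ evaluations on $\ell_p$. Then there exist mappings $A,T$ with $A,I-T\in\mathcal A_q(\ell_p)$, and a point $x^*$ with*

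$$Ax^*=0,\qquad Tx^*=x^*,\qquad\|x^*\|\le R,$$

*such that the output $y$ satisfies, with probability at least $1-\varepsilon$,*

$$\|Ay\|\ge cRn^{-\kappa},\qquad\|Ay\|+\|y-Ty\|\ge cRn^{-\kappa/q}.\tag{19}$$

*Proof.* Take $m=n+1$ in the construction of Section 2, and put $b=R/(2m^{1/p})$. For each list $\pi$, define

$$A^\pi x=\chi b\,U^\pi(x/b),\qquad T^\pi x=x-\chi b\,V^\pi(x/b).$$

By Lemma 4(i) and (ii), every list of length $m$ gives mappings in the required classes, with a common solution of norm at most $R$.

We choose a nonrandom list inductively. Suppose that $\pi_1,\dots,\pi_{k-1}$ have been chosen. Let $y_k$ be the $k$th point selected by the method when its $i$th query is answered by $A^{\pi|i}$ and $T^{\pi|i}$ for every $i<k$. For each seed, $y_k(l)\to0$ as $l\to\infty$. By dominated convergence, there is an unused positive integer $\pi_k$ such that

$$\mathbb P\big(y_k(\pi_k)\ge b\mu/2\big)\le\varepsilon/m.$$

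After $m$ choices, put $A=A^\pi$ and $T=T^\pi$. With probability at least $1-\varepsilon$,

$$y_k(\pi_k)<b\mu/2\qquad\text{for all }k\le m.\tag{20}$$

On this event, Lemma 4(iii) shows that all the answers agree with the values of $A$ and $T$. By induction, the method applied to $A,T$ selects the same points and returns $y=y_m$. Lemma 4(iv) now gives

$$\|Ay\|\ge\frac{\chi R}{4m},\qquad\|Ay\|+\|y-Ty\|\ge\frac{\chi R}{4m^{1/p}}.$$

Here $\chi$ is a constant multiple of $m^{1-\kappa}$. Since $\kappa-1+1/p=\kappa/q$ and $m\le2n$, we obtain (19). □

*Remark 7.* Inequality (20) is strict, so $A,T$ coincide with $A^{\pi|k},T^{\pi|k}$ on a neighborhood of $y_k$. The proof therefore remains valid if an evaluation also returns any measurable information determined by the mappings in arbitrarily small neighborhoods of the query point. An example is the collection of all Dini partial derivatives.

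We next describe an iteration which attains these rates. Let $E$ be $p$-uniformly smooth, let $Q_C$ be a sunny nonexpansive retraction onto $C$, and let $A\in\mathcal A_q(C)$. Write $K=K_p$. To a regularization parameter $\mu>0$ we attach numbers $\tau,\Gamma$ by

$$\mu=(2K)^{1/(q-1)}\tau^{p\kappa},\qquad\Gamma^{1-q}=2K\tau^{p-q}.\tag{21}$$

Then $\mu\Gamma=\tau^p$. Let $\mu_0$ be the value of $\mu$ for which $\tau=1/4$. We use only $\mu\le\mu_0$.

The iteration keeps a point $x\in C$ and a vector $\xi\in Ax+\mu x+N_C(x)$. Suppose that $\rho=\|\xi\|>0$. For $\gamma>0$, put

$$\begin{gathered}y_\gamma=Q_C\Big[\frac{x-\gamma Ax}{1+\mu\gamma}\Big],\qquad v_\gamma=\frac{x-y_\gamma}{\gamma},\qquad d_\gamma=Ax-Ay_\gamma,\\ \xi_\gamma=v_\gamma-d_\gamma,\qquad s(\gamma)=\|d_\gamma\|/\rho,\end{gathered}\tag{22}$$

and let $y_0=x$ and $s(0)=0$. A *step* replaces $(x,\xi)$ by $(y_\gamma,\xi_\gamma)$.

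If $q=p$ or $s(\Gamma)\le\tau$, we take $\gamma=\Gamma$. Otherwise we bisect $[0,\Gamma]$. In round $k=1,2,\dots$, the current midpoint $\gamma$

- becomes the right endpoint if $s(\gamma)>\tau$;
- becomes the left endpoint if $s(\gamma)<\tau k/(k+1)$;
- is accepted in the remaining case.

Given $R>0$, start with $\mu=\mu_0$ and

$$x_0=Q_C0,\qquad x=Q_C(x_0-Ax_0),\qquad\xi=(x_0-x)-(Ax_0-Ax)+\mu_0x.\tag{23}$$

A *stage* consists of taking steps as long as $\|\xi\|>\mu R$. Between stages, we replace $(\mu,\xi)$ by $(\mu/2,\xi-\mu x/2)$.

**Theorem 8.** *Let $1<q\le p\le2$, let $E$ be a $p$-uniformly smooth real Banach space, and let $C$ be a closed convex sunny nonexpansive retract of $E$. Let $A\in\mathcal A_q(C)$, and suppose that $x^*\in VI(C,A)$ satisfies $\|x^*\|\le R$. For $0<\varepsilon\le1/2$, stop the iteration at the end of the first stage with $4\mu\le\varepsilon$. Then*

$$\operatorname{res}_A(x)\le\varepsilon R,\qquad\|x-x^*\|\le2R.\tag{24}$$

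*The number of evaluations of $A$ and $Q_C$ is $O(\varepsilon^{-1/\kappa})$ if $C=E$ or $q=p$. In all cases it is $O(\varepsilon^{-1/\kappa}\log(1/\varepsilon))$. The constants depend only on $p$, $q$, and $K_p$.*

*Proof.* We first examine one step. Lemma 2 gives $v_\gamma\in Ax+\mu y_\gamma+N_C(y_\gamma)$. Hence $\xi_\gamma\in Ay_\gamma+\mu y_\gamma+N_C(y_\gamma)$, as required. Applying (7) at $x$ and $y_\gamma$, we get $\langle\xi-(1+\mu\gamma)v_\gamma,j(v_\gamma)\rangle\ge0$. Thus

$$\|v_\gamma\|\le\rho/(1+\mu\gamma).\tag{25}$$

For $0<\gamma'<\gamma$, inequality (7) also gives $\langle v_{\gamma'}-v_\gamma,j(y_{\gamma'}-y_\gamma)\rangle\ge0$. Since $y_{\gamma'}-y_\gamma=(\gamma-\gamma')v_\gamma-\gamma'(v_{\gamma'}-v_\gamma)$, we obtain

$$\|y_{\gamma'}-y_\gamma\|\le(\gamma-\gamma')\rho.\tag{26}$$

By (25), this holds for $\gamma'=0$ too. In particular, $s$ is $1$-Lipschitz.

At the start of round $k$, the interval has length $2^{1-k}\Gamma$. The value of $s$ is at most $\tau(k-1)/k$ at its left endpoint and exceeds $\tau$ at its right endpoint. Hence

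$$2^k/k\le2\Gamma/\tau\le2\tau^{-(p-1)/(q-1)}.$$

The search therefore ends after $k=O(\log(1/\tau))$ rounds. We set $k=0$ when there is no bisection, so that a step costs $k+1$ evaluations.

We claim that, for some $c=c(p,q)>0$, the accepted $\gamma$ satisfies

$$\|\xi_\gamma\|\le e^{-c\tau^p}\rho,\qquad\text{and}\qquad\|\xi_\gamma\|\le e^{-c(k+1)\tau^p}\rho\ \text{ if }C=E.\tag{27}$$

*Case 1.* Suppose that $q=p$. Then $\gamma=\Gamma$ and $k=0$. By (2) and (21), $\langle d_\gamma,j_p(v_\gamma)\rangle\ge2K\|d_\gamma\|^p$. Thus (6) and (25) give $\|\xi_\gamma\|\le\|v_\gamma\|\le\rho/(1+\tau^p)$, which implies (27).

*Case 2.* Suppose that $q<p$. Then $s:=s(\gamma)\le\tau\le1/4$. Put $b=\|v_\gamma\|/\rho\le1$. If $b\le1/2$, then $\|\xi_\gamma\|\le3\rho/4$. This is enough, since $b\le1/2$ cannot occur for $C=E$, where

$$y_\gamma=x-\frac{\gamma}{1+\mu\gamma}\,\xi.\tag{28}$$

Assume now that $b>1/2$, and put $\Theta=\langle d_\gamma,j(v_\gamma)\rangle/(\rho\|v_\gamma\|)$. From (2), (21), and $\|x-y_\gamma\|\le\Gamma\rho$, we have

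$$\Theta\ge\Gamma^{1-q}s^q=2K\tau^{p-q}s^q\ge2Ks^p.$$

As $pb^{p-1}\ge p2^{1-p}\ge1$, inequality (6) yields

$$(\|\xi_\gamma\|/\rho)^p\le b^p-pb^{p-1}\Theta+Ks^p\le b^p-\Theta/2.\tag{29}$$

If $k=0$, then $b\le1/(1+\tau^p)$. If $k\ge1$, then $s\ge\tau/2$, so $\Theta\ge\tau^p/2$. This proves the first part of (27), and also the second part when $k=0$.

Let $C=E$ and $k\ge1$, and let $\gamma'$ be the left endpoint in the last round. Then

$$\gamma-\gamma'=2^{-k}\Gamma,\qquad\|Ay_{\gamma'}-Ay_\gamma\|\ge\frac{\rho\tau}{k(k+1)}.$$

By (28), both $x-y_{\gamma'}$ and $y_{\gamma'}-y_\gamma$ are nonnegative multiples of $v_\gamma$. Apply (2) to these two segments, discard the contribution of the first, and use (26). This gives

$$\Theta\ge(2^{-k}\Gamma)^{1-q}\Big(\frac{\tau}{k(k+1)}\Big)^q=2K\tau^p\,\frac{2^{k(q-1)}}{(k(k+1))^q}.$$

The last fraction is at least a positive multiple of $k+1$, with a constant depending only on $q$. Together with (29), this completes the proof of (27).

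We now count over the stages. In (23), we have $\|x_0-x^*\|\le R$ and $x_0-Ax_0-x\in N_C(x)$. Comparing with $-Ax^*\in N_C(x^*)$ in (7), we get

$$\|x-x^*\|\le\|(x_0-x^*)-(Ax_0-Ax^*)\|\le2R.$$

The initial vector thus belongs to $Ax+\mu_0x+N_C(x)$ and has norm at most $(6+3\mu_0)R$.

At the end of a stage, $\|\xi\|\le\mu R$. By (2) and (7), $\langle\xi-\mu x,j(x-x^*)\rangle\ge0$. Hence

$$\|x-x^*\|\le\|\xi-\mu x^*\|/\mu\le2R,\qquad\operatorname{res}_A(x)\le\|\xi-\mu x\|\le4\mu R.$$

This proves (24). It also shows that the next stage starts with a vector of norm at most $5(\mu/2)R$.

Every stage therefore has to reduce $\|\xi\|$ by a bounded factor. By (27), it takes $O(\tau^{-p})=O(\mu^{-1/\kappa})$ steps. Each step costs $O(\log(1/\tau))$ evaluations, and just one if $q=p$. If $C=E$, the second part of (27) bounds the total cost of all steps but the last by $O(\tau^{-p})$, and the cost of the last step is absorbed in this bound. Summing over the geometric sequence of values of $\mu$ gives the stated estimates. □

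Applying Theorem 8 to an average of the mappings, we obtain a rate for the common solution problem of [3].

**Corollary 9.** *Let $p,q,E,C$ be as in Theorem 8, and let $A,I-T_1,\dots,I-T_N\in\mathcal A_q(C)$. Suppose that $VI(C,A)\cap\bigcap_iF(T_i)$ contains a point $x^*$ with $\|x^*\|\le R$. For $0<\varepsilon\le1/2$, with the number of evaluations stated in Theorem 8 for each mapping, one can find $x\in C$ such that*

$$\operatorname{res}_A(x)+\sum_{i=1}^N\|x-T_ix\|\le5(N+1)R\,\varepsilon^{1/q}.$$

*Proof.* The mapping $\bar A=(A+\sum_i(I-T_i))/(N+1)$ belongs to $\mathcal A_q(C)$, and $x^*\in VI(C,\bar A)$. Let $x$ be given by Theorem 8 for $\bar A$. By (2), (7), and (24),

$$\frac1{N+1}\sum_i\|x-T_ix\|^q\le\langle\bar Ax-\bar Ax^*,j_q(x-x^*)\rangle\le\varepsilon R(2R)^{q-1}.$$

Hölder's inequality gives $\sum_i\|x-T_ix\|\le2(N+1)R\varepsilon^{1/q}$. Since $N_C(x)$ is a cone, we also have $\operatorname{res}_A(x)\le(N+1)\varepsilon R+\sum_i\|x-T_ix\|$. □

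For $C=E=\ell_p$, the upper and lower bounds meet. Let $\mathcal E_n$ be the infimum, over methods with $n$ evaluations, of the worst-case value of $\mathbb E\|Ay\|$. Here $y$ is the output, and $A$ ranges over the members of $\mathcal A_q(\ell_p)$ having a zero of norm at most $R$. Define $\mathcal E_n'$ likewise for $\mathbb E(\|Ay\|+\|y-Ty\|)$, where $A,I-T\in\mathcal A_q(\ell_p)$ have a common zero of norm at most $R$.

**Corollary 10.** *For $1<q\le p\le2$ and $n\ge1$,*

$$\mathcal E_n\asymp Rn^{-\kappa},\qquad\mathcal E_n'\asymp Rn^{-\kappa/q},\tag{30}$$

*with constants depending only on $p$ and $q$. Both orders are attained by deterministic methods.*

*Proof.* The lower bounds follow from Theorem 6 with $\varepsilon=1/2$. For large $n$, apply Theorem 8 and Corollary 9 with $\varepsilon$ a suitable multiple of $n^{-\kappa}$. For the remaining $n$, return $0$. □

When $p=q$, the process (4) already attains (30).

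**Corollary 11.** *Let $C=E=\ell_q$, where $1<q\le2$, and let $A,I-T\in\mathcal A_q(E)$ have a common zero $x^*$ with $\|x^*\|\le R$. In (4), take $x_0=0$, $\alpha_n=2/(n+3)$, and $\beta_n=c_n=1/2$. Fix $0<\gamma,\theta<(q/K_q)^{1/(q-1)}$ with $\theta<1$. Then*

$$\|Ax_n\|+\|x_n-Tx_n\|=O(Rn^{-1/q}),$$

*and $\|Ax_n\|=O(R/n)$ if $T=I$. The constants depend only on $q$, $\gamma$, and $\theta$. No method has a better worst-case order for either problem.*

*Proof.* For $B\in\mathcal A_q(E)$ and $t>0$, Lemma 1 gives, as in [3, Lemma 9],

$$\|(I-tB)x-(I-tB)y\|^q\le\|x-y\|^q-t(q-K_qt^{q-1})\|Bx-By\|^q.\tag{31}$$

Hence $x_{n+1}=(1-\alpha_n)Wx_n$, where

$$W=\tfrac12I+\tfrac12(I-\gamma A)\big(I-\tfrac\theta2(I-T)\big)$$

is nonexpansive and fixes $x^*$. By induction, $\|x_n-x^*\|\le R$, so $\|Wx_n\|\le2R$.

We follow the argument of [4]. The numbers $a_n=\|x_{n+1}-x_n\|$ satisfy $a_0\le2R$ and $a_n\le(1-\alpha_n)a_{n-1}+2R(\alpha_{n-1}-\alpha_n)$. Equivalently,

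$$(n+2)(n+3)a_n\le(n+1)(n+2)a_{n-1}+4R.$$

Thus $a_n\le4R/(n+2)$. For $w_n=z_n-\gamma Az_n$, it follows that

$$\|x_n-w_n\|=2\|x_n-Wx_n\|\le16R/(n+2).$$

If $T=I$, the left side equals $\gamma\|Ax_n\|$. In general, two applications of (31) give a constant $c>0$ such that

$$c\big(\|x_n-Tx_n\|^q+\|Az_n\|^q\big)\le\|x_n-x^*\|^q-\|w_n-x^*\|^q\le\frac{16qR^q}{n+2}.$$

Since $\|Ax_n\|\le\|Az_n\|+\|x_n-Tx_n\|$, the upper bounds follow. Each iteration uses two evaluations, so Corollary 10 gives optimality. □

For $q<p$, the fixed step $\gamma$ prevents (4) from attaining the first rate in (30). To see this, take $C=E$, $T=I$, $x_0=0$, and $Ax=(x-x^*)/(2\gamma n)$, where $\|x^*\|=R$ and $2\gamma n\ge1$. Then $A\in\mathcal A_q(E)$. For any control sequences in $[0,1]$, we have $\|x_{k+1}\|\le\|x_k\|+R/(2n)$, and hence $\|Ax_n\|\ge R/(4\gamma n)$.

Taking $p=2$ in Corollary 10 gives the Hilbert space case.

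**Corollary 12.** *In a separable infinite-dimensional real Hilbert space, for $1<q\le2$,*

$$\mathcal E_n\asymp Rn^{-q/(2q-2)},\qquad\mathcal E_n'\asymp Rn^{-1/(2q-2)}.$$

Finally, we show that affine mappings with known diagonal admit the first of these exponents, up to a logarithm, in $\ell_p$ as well.

**Theorem 13.** *Let $1<q\le p<2$. Let $Ax=Lx-b$ be an affine member of $\mathcal A_q(\ell_p)$ with a zero $x^*$ of norm at most $R$, and let $0<\varepsilon\le1/2$. A deterministic method which is given the diagonal entries of $L$ can find $x$ with $\|Ax\|\le3\varepsilon R$ using*

$$O\big(\varepsilon^{-2(q-1)/q}\log(1/\varepsilon)\big)$$

*evaluations of $A$. The constant depends only on $p$.*

*Proof.* Put $H=L+\varepsilon I$. Its diagonal entries lie in $[\varepsilon,2]$. If $\|h\|=1$, then

$$\langle Hh,j_p(h)\rangle\ge\|Lh\|^q+\varepsilon\ge\varepsilon^{1-1/q}\big(\|Lh\|^q+\varepsilon\big)^{1/q}\ge\tfrac12\varepsilon^{1-1/q}\|Hh\|.$$

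Thus Lemma 5 applies with $\delta=\frac12\varepsilon^{1-1/q}$. In its notation, $P$ is invertible with inverse $\int_0^\infty e^{-tP}dt$, so $H$ is invertible. Let $z=H^{-1}b$. Then $Az=-\varepsilon z$, and accretivity gives $\|z-x^*\|\le\|x^*\|$. Hence $\|z\|\le2R$ and $\|Az\|\le2\varepsilon R$.

Put $t=n/(6\Lambda)$ and

$$x=-\sum_{k=1}^n\frac{(-t)^k}{k!}P^{k-1}W^{-1}b.$$

Computing $x$ takes $n$ evaluations, since $b=-A0$ and $Lv=Av+b$. As $W^{-1}b=Pz$, we have $z-x=\sum_{k=0}^n(-tP)^kz/k!$. Moreover,

$$\sum_{k>n}\frac{(t\Lambda)^k}{k!}\le\sum_{k>n}(e/6)^k\le2^{-n}.$$

Lemma 5 and the inequalities $\varepsilon\|v\|\le\|v\|_w\le2\|v\|$ now give

$$\|x-z\|\le\frac{4R}{\varepsilon}\Big(e^{-\delta^2n/(96\Lambda)}+2^{-n}\Big).$$

This is at most $\varepsilon R$ for some $n=O(\delta^{-2}\log(1/\varepsilon))$. Since $A$ is $1$-Lipschitz, the result follows. □

By Theorem 6 and Remark 7, nonlinear mappings require at least a constant multiple of $\varepsilon^{-1/\kappa}$ evaluations, even when all partial derivatives at the query points are supplied. For $p<2$, we have $1/\kappa>2(q-1)/q$. For example, if $p=q=4/3$, the nonlinear problem needs order $\varepsilon^{-1}$ evaluations, while the affine problem with known diagonal needs only $O(\varepsilon^{-1/2}\log(1/\varepsilon))$.

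*Remark 14.* Corollary 11 gives residual rates for the process in Theorem 12 of Zegeye and Shahzad [3], and shows that their orders cannot be improved for $C=E=\ell_q$. For $q<2$, Theorem 6 complements the lower bounds of [5–9], which concern larger classes of mappings. For $q<p$, Theorem 8 improves on the order $1/n$ obtained by applying [4] to the nonexpansive forward step. The endpoint $p=q=2$ is included for completeness, and the first rate in (30) is known there for deterministic methods [6]. We have not determined whether the logarithm in Theorem 8 is needed when $C\ne E$ and $q<p$.
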